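\documentclass[reqno,11pt,a4paper]{amsart}

\usepackage{amsmath,amssymb,mathtools}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\DeclareMathOperator{\linspan}{span}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\curl}{curl}
\newcommand{\p}{\partial}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathrm D}
\newcommand{\ii}{\mathrm i}
\newcommand{\nnn}{\mathbf n}
\newcommand{\rC}{\mathrm C}
\newcommand{\rS}{\mathrm S}
\newcommand{\rE}{\mathrm E}
\newcommand{\BB}{\mathcal B}
\newcommand{\CC}{\mathcal C}
\newcommand{\EE}{\mathcal E}
\newcommand{\GG}{\mathcal G}
\newcommand{\XX}{\mathcal X}

\title[Saturation in rectangular 3D cylinders]{A short proof of saturation for Navier--Stokes equations in rectangular {\rm 3D} cylinders under Lions boundary conditions}
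\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the Navier--Stokes equations under Lions boundary conditions in the product of a rectangle and a circle, of arbitrary sizes. Phan proved that the Stokes eigenfunctions with all frequencies at most four form a saturating set. We give a short self-contained proof, which also shows that eleven of these eigenfunctions are enough.
\end{abstract}

\maketitle

\section{Introduction}

Fix $L_1,L_2,L_3>0$ and let
\[
\Omega=(0,L_1)\times(0,L_2)\times(\R/2L_3\mathbb Z).
\]
An incompressible fluid in $\Omega$, with viscosity $\nu>0$ and Lions boundary conditions, is governed by
\begin{subequations}
\begin{align}
\p_tu+(u\cdot\nabla)u-\nu\Delta u+\nabla\mathsf p+h&=\eta,&\diver u&=0&&\text{in }\Omega,\\
(\curl u)\times\nnn&=0,&u\cdot\nnn&=0&&\text{on }\p\Omega.\label{bc}
\end{align}
\end{subequations}
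Here $u$ is the velocity, $\mathsf p$ the pressure, $\nnn$ the outer unit normal, $h$ a given force, and $\eta$ a control. Put
\begin{align*}
H&\coloneqq\{u\in L^2(\Omega,\R^3)\mid\diver u=0,\ u\cdot\nnn=0\text{ on }\p\Omega\},\\
\D(A)&\coloneqq\{u\in H\cap H^2(\Omega,\R^3)\mid u\text{ satisfies \eqref{bc}}\},
\end{align*}
and let $\Pi$ be the orthogonal projection onto $H$; it annihilates gradients. The Stokes operator is $A=-\nu\Pi\Delta$. For $a,b\in\D(A)$ we write $B(a,b)\coloneqq\Pi((a\cdot\nabla)b)$ and
\[
N(a,b)\coloneqq(a\cdot\nabla)b+(b\cdot\nabla)a,\qquad\BB(a,b)\coloneqq\Pi N(a,b).
\]

\subsection{Saturating sets and approximate controllability}

The following notion is the one used in \cite{PR19,Phan}.

\begin{definition}\label{D:sat}
Given a finite set $\CC\subset\D(A)$, let $\GG^0\coloneqq\linspan\CC$ and
\[
\GG^{j+1}\coloneqq\GG^j+\bigl(\D(A)\cap\linspan\{\BB(a,b)\mid a\in\CC,\ b\in\GG^j,\ B(a,a),B(b,b)\in H\}\bigr).
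\]
We call $\CC$ \emph{$({\tt L},\D(A))$-saturating} when $\bigcup_j\GG^j$ is dense in $H$.
\end{definition}

Agrachev and Sarychev \cite{AS05,AS06} introduced saturation as a way to control a fluid by forcing finitely many modes, and Shirikyan \cite{Shi} obtained approximate controllability in dimension three along these lines. Small saturating spaces on the 3D torus can be found in \cite{Ner,HMW}. Under Lions boundary conditions, saturating sets were constructed by Rodrigues for 2D rectangles \cite{Rod}, and by Phan and Rodrigues for 2D cylinders \cite{PR15} and 3D rectangles \cite{PR19}.

For the domain $\Omega$, Phan \cite[Theorem~3.2]{Phan} proved that the eigenfunctions of $A$ with all three frequencies at most $4$ form an $({\tt L},\D(A))$-saturating set. Approximate controllability by $\GG^1$-valued controls is deduced there from the Main Theorem of \cite{PR19}. We are concerned only with the saturation theorem.

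\subsection{The main contribution}

The proof in \cite{Phan} takes about half of the eigenfunctions from the theorem on 3D rectangles, and some others from the theorem on 2D cylinders. The rest are reached by an induction over the faces, edges and vertex of a growing cube of frequencies, with a case study of determinants that depend on $L_1,L_2,L_3$.

We prove the theorem without these two earlier results and without determinants. The argument consists of three identities.
\begin{enumerate}
\item The planar vorticity identity gives the planar modes that oscillate in $x_3$.
\item On such a mode in the $(x_1,x_3)$-plane, the shear flow $\cos(\pi x_2/L_2)e_3$ acts by multiplication, with no pressure term. Repeating this, in both planes, gives all modes that oscillate in $x_3$.
\item One interaction between opposite frequencies in $x_3$ takes care of the modes that do not depend on $x_3$.
\end{enumerate}
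Only eleven eigenfunctions are needed (Theorem~\ref{T:main}), whereas the sets in \cite{Phan} have more than $250$ elements.

The first step is a variant of the 2D result of \cite{PR15}. It rests on the Poisson bracket computation familiar from \cite{AS06,Rod}, and we prove it in full. Behind the second step is a classical fact of hydrodynamic stability: perturbations of a parallel flow with no velocity across the shear form an invariant class, that of the Squire modes \cite[Chapter~3]{SH}. The same shear flow is used in \cite{HMW} to create new frequencies of a transported scalar on the torus.

Section~\ref{S:pre} describes the eigenfunctions. The theorem is stated and proved in Section~\ref{S:main}. In Section~\ref{S:final} we discuss when every eigenfunction is reached after finitely many steps.

\section{Preliminaries}\label{S:pre}

\subsection{A system of eigenfunctions}

It is convenient to allow complex fields. We keep the symbols $H$ and $\D(A)$ for the complexified spaces, and extend $\Pi$ linearly and $B,N,\BB$ bilinearly. Let $\N=\{0,1,2,\dots\}$, let $e_1,e_2,e_3$ be the standard basis, and set $\kappa_l\coloneqq\pi/L_l$ and
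\[
\rC_l(p)\coloneqq\cos(p\kappa_lx_l),\qquad\rS_l(p)\coloneqq\sin(p\kappa_lx_l),\qquad\rE(n)\coloneqq\exp(\ii n\kappa_3x_3).
\]
For $k=(p,q,n)\in\N^2\times\mathbb Z$ put
\[
\phi_k\coloneqq\rC_1(p)\rC_2(q)\rE(n),\qquad\lambda_k\coloneqq p^2\kappa_1^2+q^2\kappa_2^2+n^2\kappa_3^2,
\]
\[
X_k\coloneqq\linspan_{\mathbb C}\{\p_1\phi_k\,e_1,\ \p_2\phi_k\,e_2,\ \phi_k\,e_3\},\qquad H_k\coloneqq\{u\in X_k\mid\diver u=0\}.
\]
Every $u\in X_k$ satisfies $-\Delta u=\lambda_ku$. It also satisfies \eqref{bc}, since $u_1=\p_1u_2=\p_1u_3=0$ for $x_1\in\{0,L_1\}$, and likewise on the other two faces. So $H_k\subset\D(A)$, and its nonzero elements are eigenfunctions of $A$. We write $\XX\coloneqq\sum_kX_k$ and $\EE\coloneqq\sum_kH_k$ for the spaces of finite sums.

Let $\nabla^\perp f\coloneqq(-\p_3f,0,\p_1f)$. For $(p,n)\ne(0,0)$ define the planar modes
\[
W_{p,n}\coloneqq\lambda_{p,n}^{-1}\nabla^\perp\psi_{p,n},\qquad\text{where}\quad\psi_{p,n}\coloneqq\rS_1(p)\rE(n),\quad\lambda_{p,n}\coloneqq\lambda_{(p,0,n)}.
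\]
In particular $W_{0,n}=0$. Exchanging $(x_1,e_1,L_1)$ with $(x_2,e_2,L_2)$ in this definition gives fields $\widetilde W_{p,n}$. Finally, for $p,q\in\N$ define the real fields
\begin{equation}\label{PQ}
P_{p,q}\coloneqq\Pi(\p_1\phi_{(p,q,0)}\,e_1)=-\Pi(\p_2\phi_{(p,q,0)}\,e_2),\qquad Q_{p,q}\coloneqq\phi_{(p,q,0)}\,e_3.
\end{equation}
The two expressions for $P_{p,q}$ agree because $\Pi\nabla\phi_{(p,q,0)}=0$.

\begin{lemma}\label{L:basis}
Let $k=(p,q,n)$.
\begin{enumerate}
\item[(a)] $\Pi X_k=H_k$, the space $\EE$ is dense in $H$, and $B(a,b)\in\EE$ for all $a,b\in\EE$.
\item[(b)] If $n=0$, then $H_k$ is spanned by $P_{p,q}$ and $Q_{p,q}$.
\item[(c)] If $n\ne0$, then $H_k$ is spanned by $\rC_2(q)W_{p,n}$ and $\rC_1(p)\widetilde W_{q,n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $k=0$ we have $X_k=H_k=\mathbb Ce_3$. If $k\ne0$ and $u\in X_k$, then $\diver u=c\phi_k$ for a constant $c$. The field $u+c\lambda_k^{-1}\nabla\phi_k$ belongs to $H_k$, and so it equals $\Pi u$. Thus $\Pi X_k=H_k$, which also gives (b).

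By the completeness of sine, cosine and Fourier series, $\XX$ is dense in $L^2$. Hence $\EE=\Pi\XX$ is dense in $H$. Moreover, $\XX$ consists of the trigonometric polynomial fields $u$, with periods $2L_1,2L_2,2L_3$, such that for $l=1,2$ the component $u_l$ is odd in $x_l$ and the other two components are even in $x_l$. These parities pass from $a$ and $b$ to $(a\cdot\nabla)b$, which completes (a).

The two fields in (c) lie in $H_k$. After deleting their third components, they span the same space as $\p_1\phi_k\,e_1$ and $\p_2\phi_k\,e_2$. So any $u\in H_k$ differs from a combination of them by a divergence-free field $c\phi_ke_3$, and $n\ne0$ forces $c=0$.
\end{proof}

\subsection{The set of Phan}

For $k=(p,q,n)\in\N^3$, the real eigenfunctions $Y^k,Z^k$ of \cite{Phan} are given by
\[
Y^k+\ii Z^k=\bigl(w_1\rS_1(p)\rC_2(q),\ w_2\rC_1(p)\rS_2(q),\ -\ii w_3\rC_1(p)\rC_2(q)\bigr)\rE(n)\in H_k,
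\]
with $w\in\R^3$ orthogonal to $(p\kappa_1,q\kappa_2,n\kappa_3)$. Let $\CC^m$ be a maximal linearly independent family of such fields $Y^k,Z^k$ with $k\in\{0,\dots,m\}^3$. The set in \cite[Theorem~3.2]{Phan} is $\CC^4$.

Let $\CC_*$ consist of the following eleven fields:
\begin{gather*}
e_3,\qquad\rC_1(1)e_3,\qquad\rC_2(1)e_3,\\
\text{the real and imaginary parts of }W_{1,1},\ W_{1,2},\ \widetilde W_{1,1},\ \widetilde W_{1,2}.
\end{gather*}
Up to nonzero factors these are $Z^{(0,0,0)}$, $Z^{(1,0,0)}$, $Z^{(0,1,0)}$, and the fields $Y^k,Z^k$ with $k=(1,0,1)$, $(1,0,2)$, $(0,1,1)$, $(0,1,2)$. In particular $\CC_*\subset\linspan\CC^2\subset\linspan\CC^4$.

\begin{remark}
We read the statement in \cite{Phan} as its proof does: the bound $4$ applies also to the frequencies $(p,0,0)$ and $(0,q,0)$, and $Z^{(p,q,0)}$ is a nonzero multiple of $Q_{p,q}$. The presence of our eleven fields in that set does not depend on either convention.
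\end{remark}

\section{A saturating set with eleven elements}\label{S:main}

\subsection{The main theorem}

\begin{theorem}\label{T:main}
Let $L_1,L_2,L_3>0$, and let $\CC$ be a finite set of real fields in $\EE$ such that $\CC_*\subset\linspan\CC$. Then $\CC$ is $({\tt L},\D(A))$-saturating. In particular, this holds for $\CC_*$ and for Phan's set $\CC^4$.
\end{theorem}

Fix such a set $\CC$, and let $\GG$ be the complex span of the real vector space $\bigcup_j\GG^j$. By Lemma~\ref{L:basis}(a), all $\GG^j$ lie in $\EE\subset\D(A)$, so the regularity requirements in Definition~\ref{D:sat} hold automatically. Therefore $\GG$ contains $\CC_*$, is closed under taking real and imaginary parts, and satisfies
\begin{equation}\label{inv}
\BB(a,b)\in\GG\qquad\text{for all }a\in\linspan_{\mathbb C}\CC_*\text{ and }b\in\GG.
\end{equation}
We use nothing else about $\GG$. These properties are symmetric in the first two coordinate directions, so each conclusion drawn from them remains true when the two directions are exchanged.

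The three steps announced in the Introduction are the following lemmas. They are proved in Section~\ref{S:proofs}.

\begin{lemma}\label{L:planar}
$W_{p,n}\in\GG$ for all $p,n\ge1$.
\end{lemma}

\begin{lemma}\label{L:shear}
$H_{(p,q,n)}\subset\GG$ for all $p,q\ge0$ and $n\ne0$.
\end{lemma}

\begin{lemma}\label{L:mean}
$P_{p,q}-P_{p+2,q}\in\GG$ and $Q_{p,q}-Q_{p+2,q}\in\GG$ for all $p\ge1$ and $q\ge0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{T:main}]
Let $\xi\in H$ be orthogonal to $\GG$. Take $p\ge1$ and $q\ge0$. By Lemma~\ref{L:mean} and \eqref{PQ}, for every $r\in\N$,
\begin{align*}
(\xi,P_{p,q})_{L^2}&=(\xi,P_{p+2r,q})_{L^2}=-(\xi_2,\p_2\phi_{(p+2r,q,0)})_{L^2},\\
(\xi,Q_{p,q})_{L^2}&=(\xi,Q_{p+2r,q})_{L^2}=(\xi_3,\phi_{(p+2r,q,0)})_{L^2}.
\end{align*}
Since $q$ is fixed, the right-hand sides tend to zero as $r\to\infty$, by the Riemann--Lebesgue lemma. By Lemma~\ref{L:basis}(b), $\xi$ is orthogonal to $H_{(p,q,0)}$ whenever $p\ge1$, and by symmetry also whenever $q\ge1$. The remaining spaces $H_k$ lie in $\GG$, by Lemma~\ref{L:shear} and because $e_3\in\GG$. Thus $\xi\perp\EE$, and $\xi=0$ by Lemma~\ref{L:basis}(a). So $\GG$ is dense, and taking real parts gives the theorem.
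\end{proof}

\subsection{Proofs of Lemmas \ref{L:planar}--\ref{L:mean}}\label{S:proofs}

\begin{proof}[Proof of Lemma~\ref{L:planar}]
Let $\omega(u)\coloneqq\p_3u_1-\p_1u_3$. Then $\omega$ vanishes on gradients, and $\omega(W_{p,n})=\psi_{p,n}$. A divergence-free field $u$ with $u_2=0$ and $\p_2u=0$ satisfies the planar vorticity identity $\omega((u\cdot\nabla)u)=u\cdot\nabla\omega(u)$. By polarization, for two such fields in $\EE$,
\[
\omega(\BB(a,b))=a\cdot\nabla\omega(b)+b\cdot\nabla\omega(a).
\]
Take $a=W_{1,j}$ and $b=W_{p,m}$, where $j\in\{0,1\}$, $p\ge1$ and $m>j$. Then $a\in\linspan_{\mathbb C}\CC_*$, and $\mu\coloneqq\lambda_{1,j}^{-1}-\lambda_{p,m}^{-1}$ is positive. We get
\begin{align*}
\omega(\BB(a,b))&=\mu\,(\p_1\psi_{1,j}\,\p_3\psi_{p,m}-\p_3\psi_{1,j}\,\p_1\psi_{p,m})\\
&=\ii\mu\kappa_1\kappa_3\bigl(m\,\rC_1(1)\rS_1(p)-jp\,\rS_1(1)\rC_1(p)\bigr)\rE(m+j)\\
&=\tfrac{\ii}{2}\mu\kappa_1\kappa_3\bigl((m-jp)\psi_{p+1,m+j}+(m+jp)\psi_{p-1,m+j}\bigr).
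\end{align*}
Since $N(a,b)\in\sum_rX_{(r,0,m+j)}$, Lemma~\ref{L:basis}(a),(c) shows that $\BB(a,b)$ is a combination of the fields $W_{r,m+j}$, $r\ge1$. Its coefficients can be read off from its vorticity. So \eqref{inv} gives, for $j=0$ and $j=1$ respectively,
\begin{align}
W_{p,m}\in\GG,\ m\ge1\quad&\Longrightarrow\quad W_{p+1,m}+W_{p-1,m}\in\GG,\label{r0}\\
W_{p,m}\in\GG,\ m\ge2\quad&\Longrightarrow\quad(m-p)W_{p+1,m+1}+(m+p)W_{p-1,m+1}\in\GG.\label{r1}
\end{align}

Recall that $W_{0,m}=0$. By \eqref{r0} and induction on $p$, if $W_{1,m}\in\GG$ then $W_{p,m}\in\GG$ for all $p$. It remains to show that $W_{1,m}\in\GG$ for all $m\ge1$. For $m=1,2$ this holds by the choice of $\CC_*$.

Suppose that $W_{1,m}\in\GG$ for some $m\ge2$. Rules \eqref{r0} and \eqref{r1} with $p=1$ give $W_{2,m}\in\GG$ and $W_{2,m+1}\in\GG$. Applying \eqref{r1} to the first of these fields and \eqref{r0} to the second, we find
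\[
(m-2)W_{3,m+1}+(m+2)W_{1,m+1}\in\GG,\qquad W_{3,m+1}+W_{1,m+1}\in\GG.
\]
Eliminating $W_{3,m+1}$ leaves $4W_{1,m+1}\in\GG$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:shear}]
By conjugation we may assume $n\ge1$. Let $s\coloneqq\rC_2(1)e_3\in\CC_*$ and $v^r\coloneqq\rC_2(1)^r\,W_{p,n}$ for $r\in\N$. Each $v^r$ is divergence-free and tangent to $\p\Omega$, and has zero second component. As $s$ depends only on $x_2$, we have $(v^r\cdot\nabla)s=0$. Hence
\[
\BB(s,v^r)=\Pi\bigl(\rC_2(1)\,\p_3v^r\bigr)=\ii n\kappa_3\,v^{r+1}.
\]
By Lemma~\ref{L:planar} and \eqref{inv}, all $v^r$ belong to $\GG$. Since $\rC_2(q)$ is a polynomial in $\rC_2(1)$, it follows that $\rC_2(q)W_{p,n}\in\GG$. By symmetry $\rC_1(p)\widetilde W_{q,n}\in\GG$, and Lemma~\ref{L:basis}(c) finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:mean}]
Put $f\coloneqq\rS_1(1)$, $g\coloneqq\rS_1(p+1)\rC_2(q)$, and
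\begin{align*}
a&\coloneqq\nabla^\perp(f\,\rE(-1))=(\ii\kappa_3f,\,0,\,\p_1f)\,\rE(-1),\\
b&\coloneqq\nabla^\perp(g\,\rE(1))=(-\ii\kappa_3g,\,0,\,\p_1g)\,\rE(1).
\end{align*}
The field $a$ is a multiple of $\overline{W_{1,1}}$, and $b\in H_{(p+1,q,1)}\subset\GG$ by Lemma~\ref{L:shear}. So $\BB(a,b)\in\GG$ by \eqref{inv}.

Both fields are divergence-free, hence $N(a,b)=\sum_{l=1}^3\p_l(a_lb+b_la)$. The term $l=2$ vanishes because $a_2=b_2=0$. The term $l=3$ vanishes because the products do not depend on $x_3$. Thus
\begin{align*}
N(a,b)&=2\kappa_3^2\,\p_1(fg)\,e_1+\ii\kappa_3(f\,\p_1^2g-g\,\p_1^2f)\,e_3\\
&=2\kappa_3^2\,\p_1(fg)\,e_1-\ii\kappa_1^2\kappa_3\,p(p+2)\,fg\,e_3.
\end{align*}
Since $2fg=\phi_{(p,q,0)}-\phi_{(p+2,q,0)}$, projecting gives
\[
\BB(a,b)=\kappa_3^2\,(P_{p,q}-P_{p+2,q})-\tfrac{\ii}{2}\kappa_1^2\kappa_3\,p(p+2)\,(Q_{p,q}-Q_{p+2,q}).
\]
As $p\ge1$, the real and imaginary parts yield the two assertions.
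\end{proof}

\section{Final remarks}\label{S:final}

Saturation asks only for density, but the induction in \cite{Phan} reaches each eigenfunction after finitely many steps. Our lemmas give this too, and already from frequencies at most $2$. We do not keep track of the number of steps.

\begin{cor}\label{C:exact}
If $\CC=\CC^m$ with $m\ge2$, then $\bigcup_j\GG^j$ is the space of all real fields in $\EE$.
\end{cor}

\begin{proof}
By Lemma~\ref{L:shear}, only the spaces $H_{(p,q,0)}$ need attention. They lie in $\GG$ for $p,q\le2$. By Lemma~\ref{L:mean}, the inclusion $H_{(p,q,0)}\subset\GG$ with $p\ge1$ implies $H_{(p+2,q,0)}\subset\GG$. This covers all $p$ when $q\le2$. The symmetric implication then covers all $q$.
\end{proof}

The conclusion of the corollary fails for $\CC_*$ and for $\CC^1$, for a reason that goes back to Kelvin's circulation theorem. For $u\in\XX$, let $\ell(u)$ be the mean of $u_3$ over the four circular edges of $\Omega$ minus its mean over $\Omega$. Let $a,b\in\EE$. The third component of $N(a,b)$ equals $\diver(b_3a+a_3b)$ in $\Omega$. On the edges it equals $\p_3(a_3b_3)$, because $a$ and $b$ are parallel to $e_3$ there. So $\ell(N(a,b))=0$. Also $\ell(\nabla\phi_k)=0$ for all $k$, and hence $\ell(\BB(a,b))=0$. Now $\ell$ vanishes on $\CC_*$ and on $\CC^1$, while $\ell(Q_{2,0})=1$. Neither set, therefore, produces $Q_{2,0}$ in finitely many steps.

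Thus the bound $m\ge2$ in Corollary~\ref{C:exact} is sharp, and for $\CC_*$ a passage to the limit, as in the proof of Theorem~\ref{T:main}, cannot be avoided. We do not claim that eleven is the least size of a saturating set.

\end{document}
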